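\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\med}{{\rm med}\,}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{Limit laws for the number of blocks\\ in constrained exchangeable partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For constrained exchangeable partitions with arbitrary constraints, directed by stick-breaking with i.i.d.\ nonconstant factors in $(0,1]$, a necessary and sufficient condition for asymptotic normality of the number of blocks is found. When the logarithmic mean of the factors is finite, all nondegenerate limit laws are determined. When the logarithmic variance is finite, we find the exact tail condition under which asymptotic normality entails convergence of moments for all constraints. This corrects and extends a theorem of Gnedin.
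\end{abstract}

\section{Introduction}\label{intro}

Let $\rho=(\rho_1,\rho_2,\ldots)$ be a sequence of positive integers, and let $W_1,W_2,\ldots$ be i.i.d.\ random variables. We assume throughout that $0<W_1\leq 1$ and that $W_1$ is not almost surely constant. Put $H_0=1$ and $H_k=W_1\cdots W_k$. Given $H=(H_k)$, distribute the integers $1,2,\ldots$ one at a time over blocks $B_1,B_2,\ldots$ as follows. If $B_k$ is the first block which so far has fewer than $\rho_k$ elements, the next integer goes to $B_j$, $j<k$, with probability $H_{j-1}-H_j$, and to $B_k$ with probability $H_{k-1}$. The outcome is Gnedin's {\it constrained exchangeable partition} of $\Nat$ with stick-breaking frequencies \cite{Gn}. For $\rho=(1,1,\ldots)$ it is one of Pitman's partially exchangeable partitions \cite{Pitman}. We study the number $K_n$ of blocks that meet $\{1,\ldots,n\}$, and we write
$$X_k=-\log W_k,\qquad S_k=X_1+\cdots+X_k,\qquad \mu=\ex X_1,\qquad \sigma^2=\Var X_1 .$$

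Gnedin \cite[Proposition 8]{Gn} considered the case $\sigma^2<\infty$ under the growth condition
\begin{equation}\label{subexp}
\log(\rho_1+\cdots+\rho_k)=o(k).
\end{equation}
Building on \cite{Sieve,chain}, he stated that $K_n\sim\mu^{-1}\log n$ a.s.\ and that
\begin{equation}\label{standard}
(K_n-\ex K_n)/\sqrt{\Var K_n}\ \Rightarrow\ {\cal N}(0,1).
\end{equation}
The statement is repeated in \cite[Theorem 11.5]{Dual}. Chen and Winkel \cite[Section 5.1]{CW} extended the first-order asymptotics, for use in fragmentation trees. In the unconstrained scheme, the Bernoulli sieve, Gnedin, Iksanov, Negadajlov and R\"osler \cite{GINR} found all limit laws for the index of the last occupied box by a reduction to renewal theory. Constraints turn the renewal problem into a passage problem for a moving boundary. Sufficient conditions for limit laws and for moment asymptotics of such passage times are known from nonlinear renewal theory \cite{Siegmund,Gut,NZ}, under regularity hypotheses on the boundary or the perturbation. Here the boundary is an arbitrary sequence, and we look for conditions that are also necessary.

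Condition (\ref{subexp}) does imply the strong law, but it turns out not to imply (\ref{standard}). Section \ref{examples} has an example which satisfies (\ref{subexp}) and in which $K_n$, along a subsequence, takes a single value with probability tending to one. The two bounds for $K_n$ used in \cite{Gn} are asymptotically equivalent, but their difference need not be $o(\sqrt{\log n})$. What decides the matter is a local property of $\rho$.

\begin{definition}\label{regular}
Given constants $c_k>0$ and $d_k\to\infty$, put
$$h_k=d_k+\log\rho_k,\qquad g_k=\max_{j\leq k}h_j,\qquad m(t)=\min\{k\geq1: h_k>t\}\quad(t\in{\mathbb R}).$$
We call $\rho$ {\it regular} for $(c_k,d_k)$ if there is a positive function $\Delta$ such that
\begin{equation}\label{reg}
\lim_{t\to\infty}\frac{m(t+xc_{m(t)})-m(t)}{\Delta(t)}=x\qquad\mbox{for all }x\in{\mathbb R}.
\end{equation}
\end{definition}

\noindent
Note that $m(t)\leq k$ if and only if $g_k>t$. By monotonicity the convergence in (\ref{reg}) is locally uniform. Since $m$ has positive integer values, (\ref{reg}) implies
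\begin{equation}\label{Delta}
\Delta(t)\to\infty,\qquad \Delta(t)=o(m(t)),
\end{equation}
as one sees by taking $x$ small and positive, respectively large and negative.

Our main result is Proposition \ref{main}. It says that, whatever $\rho$ is, $K_n$ is asymptotically normal if and only if $X_1$ is in the domain of attraction of the normal law and $\rho$ is regular for the scaling and centering constants of $S_k$. No moment or growth assumption is made. If $\mu<\infty$, every nondegenerate limit law of $K_n$ is stable, and the same criterion applies to it. The only limits we do not treat are those which are bounded below in the case $\mu=\infty$.

For $\sigma^2<\infty$ we then show (Propositions \ref{moments} and \ref{sharp}) that (\ref{standard}) is equivalent to regularity for all $\rho$ exactly when $\prob(X_1>x)=O(x^{-6}\log^6x)$. Finally, if $\sigma^2<\infty$ and $\log\rho_k=\gamma k^\beta+o(\sqrt k)$ with $\gamma,\beta>0$, then (\ref{standard}) holds if and only if $\beta<3/2$. Thus the central limit theorem can fail under (\ref{subexp}), and it can hold for constraints of superexponential growth.

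\section{The waiting times}

We start from the description of $K_n$ by geometric waiting times, which is used in \cite{Gn}. Let $T_k=\min B_{k+1}$, so that $K_n\leq k$ if and only if $T_k>n$. Then
$$T_k=N_1+\cdots+N_k+G_k .$$
Here, given $H$, the $N_j$ are independent, $N_j$ is a sum of $\rho_j$ independent geometric variables on $\{1,2,\ldots\}$ with mean $e^{S_{j-1}}$, and $G_k$ is the first summand of $N_{k+1}$. Introduce
$$L_k=\log\sum_{j=1}^k\rho_je^{S_{j-1}},\qquad \tau(t)=\min\{k\geq1:L_k>t\}.$$

\begin{proposition}\label{wait}
For all $k\geq 1$ and all real $y$,
\begin{gather}
\prob(\log T_k>L_k+X_k+y\mid H)\leq 2e^{-y},\qquad \prob(\log T_k\leq L_k-y\mid H)\leq 2e^{-y/2},\label{TL}\\
\prob(\log N_k\leq S_{k-1}+\log\rho_k-y\mid H)\leq 2e^{-\lambda y}\qquad(0\leq\lambda\leq1/2).\label{Nk}
\end{gather}
\end{proposition}

\begin{proof}
The first bound is Markov's inequality, because $\ex[T_k\mid H]=e^{L_k}+e^{S_k}\leq 2e^{L_k+X_k}$. A geometric variable $G$ satisfies $\prob(G\leq x\,\ex G)\leq x$, hence $\ex(G/\ex G)^{-1/2}\leq2$. By convexity $\ex(N/\ex N)^{-1/2}\leq2$ for every finite sum $N$ of geometric variables. Therefore $\prob(N\leq e^{-y}\ex N)\leq\min(1,2e^{-y/2})\leq2e^{-\lambda y}$, which gives the other two bounds.
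\end{proof}

Let $Q(\xi,x)=\sup_y\prob(y\leq\xi\leq y+x)$ be the concentration function. The Kolmogorov--Rogozin inequality \cite[Chapter 2]{Petrov} says that for i.i.d.\ $\xi_i$ and $x>0$
\begin{equation}\label{KR}
Q(\xi_1+\cdots+\xi_k,x)\leq C\,\{k(1-Q(\xi_1,x))\}^{-1/2}
\end{equation}
with an absolute constant $C$. Covering an interval by short ones, we get $Q(S_l,x)\to0$ as $l\to\infty$ for each fixed $x\geq 0$. We shall also use the decomposition
\begin{equation}\label{split}
e^{L_k}=e^{L_l}+e^{S_l+V_{l,k}},\qquad V_{l,k}=\log\sum_{l<j\leq k}\rho_je^{S_{j-1}-S_l}\qquad(k>l),
\end{equation}
in which $V_{l,k}$ is independent of $S_l$. Write $\delta(\xi,\xi')=\sup_x|\prob(\xi\leq x)-\prob(\xi'\leq x)|$.

\begin{proposition}\label{transfer}
For every $A>0$, $\omega_A(t):=\sup_k\prob(|L_k-t|\leq A)\to0$ as $t\to\infty$. Consequently
$$\delta(K_n,\tau(\log n))\to0,\qquad \sup_{|s-t|\leq1}\delta(\tau(s),\tau(t))\to0 .$$
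\end{proposition}

\begin{proof}
Fix $l$. If $L_l\leq t-A-1$ and $|L_k-t|\leq A$, then $k>l$, and (\ref{split}) gives $t-A-1\leq S_l+V_{l,k}\leq t+A$. Hence
$$\omega_A(t)\leq\prob(L_l>t-A-1)+Q(S_l,2A+1).$$
Let $t\to\infty$ and then $l\to\infty$. Next, $\tau(t)\leq k$ means $L_k>t$, so
$$\delta(K_n,\tau(\log n))\leq\sup_k\prob(|\log T_k-L_k|>A)+\omega_A(\log n).$$
By (\ref{TL}) the first term is small for large $A$. The second distance in the statement is at most $\omega_1(t)$.
\end{proof}

Thus $K_n$ has a limit law if and only if $\tau(t)$ has the same limit law as $t\to\infty$ through real values. The waiting times also give a strong law, which contains the one in \cite{Gn} as the case $e_k=0$.

\begin{proposition}
Suppose $\mu<\infty$ and $\log\rho_k=e_k+o(k)$ for some nondecreasing sequence $(e_k)$. Then $K_n\sim m(\log n)$ a.s., where $m$ is defined with $d_k=\mu k$.
\end{proposition}

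\begin{proof}
Take $y=4\log k$ in (\ref{TL}). The Borel--Cantelli lemma and the strong law for $S_k$ give $\log T_k=g_k+o(k)$ a.s. Moreover $g_k=\mu k+e_k+o(k)$. For $m=m(\log n)$ we have $g_{m-1}\leq\log n<g_m$. Hence, for each $\eps\in(0,1)$, almost surely $T_{\lfloor(1-\eps)m\rfloor}\leq n<T_{\lceil(1+\eps)m\rceil}$ for all large $n$.
\end{proof}

\section{Freezing the last steps}

Suppose that $\tau(t)$ is known to fall in a relatively short window $(l,l+r]$. Then the steps of the walk inside the window can be replaced by constants, and $\tau(t)$ becomes a monotone function of $t-S_l$. This needs no assumption on the tails of $X_1$, which is why it can be used to prove necessity.

\begin{proposition}\label{freeze}
There are nondecreasing functions $f_{l,r}:{\mathbb R}\to\{l+1,\ldots,l+r\}$, $l,r\in\Nat$, with the following property. Along every sequence of triples $(l,r,t)$ such that
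\begin{equation}\label{window}
l\to\infty,\qquad r=o(l),\qquad \prob(l<\tau(t)\leq l+r)\to1,
\end{equation}
we have $\delta(\tau(t),f_{l,r}(t-S_l))\to0$.
\end{proposition}

\begin{proof}
We may assume $r<l$. Let $S'$ be an independent copy of the walk, and let $V'_{l,k}$ be defined from $S'$ as in (\ref{split}). Put $\eta=(r/l)^{1/3}$ and choose $D\geq0$ with
$$\prob(|S_r-S'_r|>D)\leq\eta\leq\prob(|S_r-S'_r|\geq D).$$
For $l<k\leq l+r$,
$$|V_{l,k}-V'_{l,k}|\leq\max_{i\leq r}|(S_{l+i}-S_l)-(S'_{l+i}-S'_l)|.$$
By L\'evy's inequality for symmetric walks, the right side exceeds $D$ with probability at most $2\eta$. By Fubini's theorem some realisation $(v_k)$ of the increasing sequence $(V'_{l,k})$ satisfies
$$\prob\Big(\max_{l<k\leq l+r}|V_{l,k}-v_k|>D\Big)\leq2\eta .$$
Let $f_{l,r}(s)$ be the least $k\in(l,l+r]$ with $v_k>s$, or $l+r$ if there is none.

We have $S_l+V_{l,k}\leq L_k$. If both $L_l$ and $S_l+V_{l,k}$ are at most $t$, then $L_k\leq t+1$. So for $l<k<l+r$
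$$|\prob(L_k>t)-\prob(S_l+v_k>t)|\leq\prob(L_l>t)+\omega_1(t)+2\eta+Q(S_l,D).$$
The left side is the difference of the two distribution functions at $k$; other values of $k$ are covered by (\ref{window}). Condition (\ref{window}) also gives $\prob(L_l>t)\to0$. Since $L_l\geq\log l$, it follows that $t\to\infty$ and $\omega_1(t)\to0$.

It remains to bound $Q(S_l,D)$. If $D=0$, use $Q(S_l,0)\to0$. If $D>0$, then
$$Q(S_r,D/2)^2\leq\prob(|S_r-S'_r|\leq D/2)\leq1-\eta .$$
Apply (\ref{KR}) to $\lfloor l/r\rfloor$ consecutive groups of $r$ steps. Further independent summands do not increase $Q$, so
$$Q(S_l,D)\leq2Q(S_l,D/2)\leq2C(\lfloor l/r\rfloor\eta/2)^{-1/2}=O(\eta).\qedhere$$
\end{proof}

\section{Walks attracted to a stable law}

In this section we assume that, for a nondegenerate $Y$ with $\prob(Y>0)>0$,
\begin{equation}\label{attr}
(d_k-S_k)/c_k\ \Rightarrow\ Y .
\end{equation}
Then $d_k\to\infty$, because $S_k\to\infty$ while $\prob(S_k<d_k)$ stays away from zero. We recall some classical facts \cite{Feller,Sato}. The law of $Y$ is stable with some index $\alpha\in(0,2]$, and $c_k$ is regularly varying with index $1/\alpha$. Since the steps are nonnegative, the support of $Y$ is an interval which is unbounded below. The distribution function of $Y$ is continuous, and it is strictly increasing on $(-\infty,y^*)$, where $y^*\in(0,\infty]$ is the right end of the support.

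Put $R_k=S_{k-1}-d_k$. Then $-R_k/c_k\Rightarrow Y$, and
\begin{equation}\label{Lmax}
0\leq L_k-\max_{j\leq k}(R_j+h_j)\leq\log k .
\end{equation}
We need two estimates:
\begin{equation}\label{osc}
\max_{j\leq k}|R_j|=O_P(c_k),\qquad \max_{|j-k|\leq r}|R_j-R_k|=o_P(c_k)\quad\mbox{if }1\leq r=o(k).
\end{equation}
The strong symmetrisation inequality and L\'evy's inequality \cite[Chapter 3]{GutBook} give
$$\prob\Big(\max_{j\leq k}|S_j-\med S_j|>x\Big)\leq4\,\prob(|S_k-S'_k|>x).$$
This proves the first estimate, since $\med R_j=O(c_j)$ and $\max_{j\leq k}c_j=O(c_k)$. Applied to $r$ steps on either side of time $k-1$, it yields constants $e_{j,k}$ with $\max_{|j-k|\leq r}|R_j-R_k-e_{j,k}|=O_P(c_r)=o_P(c_k)$. For any choice of $j=j(k)$ in this range, $R_j/c_k$ and $R_k/c_k$ have the same limit law. Hence $e_{j,k}=o(c_k)$ uniformly, which proves the second estimate. From (\ref{Lmax}) and (\ref{osc}) we get
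\begin{equation}\label{Lg}
L_k=g_k+O_P(c_k).
\end{equation}

The last assertion of the next proposition is proved by an argument of Anscombe's type, as used for smooth boundaries in \cite{Siegmund,Gut}.

\begin{proposition}\label{sandwich}
Under {\rm(\ref{attr})} the following two conditions are equivalent, and both hold if $\rho$ is regular:
\begin{gather}
m(t+xc_{m(t)})\sim m(t)\quad\mbox{for all }x\in{\mathbb R},\label{conc}\\
(g_{\lfloor\theta k\rfloor}-g_k)/c_k\to\infty\quad\mbox{for all }\theta>1.\label{gap}
\end{gather}
Suppose they hold, and write $m=m(t)$, $c=c_{m(t)}$. Then for each $\eps>0$, with probability tending to one as $t\to\infty$,
\begin{equation}\label{sand}
m(t-R_m-\eps c)\leq\tau(t)\leq m(t-R_m+\eps c).
\end{equation}
\end{proposition}

\begin{proof}
Regularity implies (\ref{conc}) by (\ref{Delta}). Assume (\ref{conc}). From $m(g_k-1)\leq k<m(g_k)$ we get $m(g_k)\sim k$, and then $m(g_k+xc_k)\sim k$ for every $x$. This gives (\ref{gap}). Conversely, assume (\ref{gap}) and fix $x>0$, $\theta>1$. Since $g_{m-1}\leq t<g_m$, for large $t$ we have $g_{\lfloor\theta m\rfloor}>t+xc$ and $g_{\lfloor(m-1)/\theta\rfloor}\leq t-xc$. This gives (\ref{conc}).

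To prove (\ref{sand}), let $A=A(t)\to\infty$ so slowly that $m_\pm:=m(t\pm Ac)\sim m$. By (\ref{osc}), with probability tending to one,
$$\max_{j\leq m}|R_j|\leq(A-\eps)c,\qquad \max_{m_-\leq j\leq m_+}|R_j-R_m|\leq\eps c/2 .$$
On this event both numbers $k_\pm=m(t-R_m\pm\eps c)$ lie in $[m_-,m_+]$. Hence $L_{k_+}\geq R_{k_+}+h_{k_+}>t$, and $\tau(t)\leq k_+$. For $j<k_-$ we have $R_j+h_j\leq t-\eps c/2$: use $h_j\leq t-Ac$ if $j<m_-$, and $h_j\leq t-R_m-\eps c$ otherwise. As $\log m_+=o(c)$, (\ref{Lmax}) gives $\tau(t)\geq k_-$ for large $t$.
\end{proof}

\section{The limit laws}

One might expect that a suitable $\rho$ could distort the fluctuations of the walk into a new limit law, or make up for a walk which has no limit law. Under the hypotheses below neither is possible. The reason is that, after averaging over $t$, the distances between the quantiles of $f(t-S_l)$ become proportional to the distances between the quantiles of $-S_l$, whatever the monotone function $f$ is.

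In the statement, the requirement $\prob(Y>0)>0$ only fixes the location and can always be met by a shift.

\begin{proposition}\label{main}
Let $\rho$ be arbitrary, and let $Y$ be a nondegenerate random variable with $\prob(Y>0)>0$. Suppose that $\mu<\infty$ or that $Y$ is unbounded below. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $(K_n-a_n)/b_n\Rightarrow Y$ for some constants $a_n$ and $b_n>0$;
\item[\rm(ii)] $(d_k-S_k)/c_k\Rightarrow Y$ for some constants $d_k$ and $c_k>0$, and $\rho$ is regular for $(c_k,d_k)$.
\end{itemize}
In this case $Y$ is stable, $\rho$ is regular for every choice of constants satisfying {\rm(\ref{attr})}, and one can take $a_n=m(\log n)$, $b_n=\Delta(\log n)$.
\end{proposition}

\begin{proof}
Assume (ii). By (\ref{sand}) and the local uniformity in (\ref{reg}),
$$(\tau(t)-m(t))/\Delta(t)=-R_{m(t)}/c_{m(t)}+o_P(1).$$
Proposition \ref{transfer} gives (i) with the stated constants.

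Now assume (i). By Proposition \ref{transfer}, $(\tau(t)-a(t))/b(t)\Rightarrow Y$ for some functions $a,b$. Let $y_u$, $q_u(t)$ and $z_u=z_u(l)$ be the least $u$-quantiles of $Y$, $\tau(t)$ and $-S_l$. Let ${\cal U}\subset(0,1)$ be the set of continuity points of $u\mapsto y_u$. For $u\in{\cal U}$, any $u$-quantiles of variables converging in law to $Y$ converge to $y_u$.

Choose $u_0<u_1$ in $\cal U$ with $y_{u_0}<y_{u_1}$. In Steps 1--3 we replace $Y$ by an increasing affine image, so that
$$y_{u_0}=0,\qquad y_{u_1}=1,\qquad a(t)=q_{u_0}(t),\qquad b(t)=q_{u_1}(t)-q_{u_0}(t).$$
The functions $a$ and $a+b$ are then integer-valued, nondecreasing and tend to infinity, and $b(t)\geq1$ for large $t$. By Proposition \ref{transfer},
\begin{equation}\label{unit}
q_u(t\pm1)=q_u(t)+o(b(t))\qquad(u\in{\cal U}).
\end{equation}
With $f=f_{l,r}$, the number $f(t+z_u)$ is a $u$-quantile of $f(t-S_l)$. So Proposition \ref{freeze} gives
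\begin{equation}\label{quant}
f(t+z_u)=a(t)+b(t)(y_u+o(1))\qquad(u\in{\cal U}).
\end{equation}
This holds uniformly over any set of values of $t$ on which (\ref{window}) holds uniformly, because $f$ does not depend on $t$.

\medskip\noindent
{\it Step 1. If $\mu<\infty$, then $\liminf b(t)/a(t)=0$.}
Let $\bar L_k=\log\sum_{j\leq k}\rho_je^{\mu(j-1)}\geq\mu(k-1)$. By the strong law, $L_k-\bar L_k=o(k)$ a.s. For $k=a(t)+b(t)-1$ we have $\prob(L_k>t)<u_1$, and so $\bar L_k\leq t+o(k)$. It follows that $k=O(t)$, and that $\prob(L_k>(1+\eps)t)\to0$ for every $\eps>0$. Thus $a(t)=O(t)$, and for large $t$
$$a((1+\eps)t)\geq a(t)+b(t).$$
If $b(t)\geq2\eps a(t)$ held for all large $t$, iterating this inequality would contradict $a(t)=O(t)$.

\medskip\noindent
{\it Step 2. If $\liminf b(t)/a(t)=0$, then $Y$ is unbounded below.}
Let $t_0\to\infty$ along a sequence on which $A:=(a(t_0)/b(t_0))^{1/3}\to\infty$. Consider the intervals
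$$I(t)=\{s:\ a(s)\geq a(t)-Ab(t),\ \ a(s)+b(s)\leq a(t)+Ab(t)\}\ni t .$$
Start at $t=t_0$. As long as some $s\in I(t)$ has $b(s)<b(t)/2$, move from $t$ to such an $s$. On all intervals met in this way, $a$ differs from $a(t_0)$ by at most $2Ab(t_0)=o(a(t_0))$. These intervals therefore recede to infinity uniformly, and $b\geq1$ on them. So the procedure stops, at a point $t$ say. Writing $a_*=a(t)$, $b_*=b(t)$ and $I=I(t)$, we have
$$A^2b_*=o(a_*),\qquad b_*/2\leq b(s)\leq2Ab_*\quad(s\in I).$$
Take $l=a_*-\lceil A^2b_*\rceil$ and $r=2\lceil A^2b_*\rceil$. Since $\tau(s)=a_*+O_P(Ab_*)$ uniformly in $s\in I$, (\ref{quant}) holds uniformly on $I$.

Choose $s_-,s_+\in I$ with $s_--1\notin I$ and $s_++1\notin I$. By (\ref{unit}) and (\ref{quant}), eventually
$$f(s_-+z_{u_0})<a_*-Ab_*/2,\qquad f(s_++z_{u_1})>a_*+Ab_*/2 .$$
Fix $u<v$ in $\cal U$. Both $f(t+z_u)$ and $f(t+z_v)$ are $a_*+O(b_*)$, so eventually
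$$[t+z_u,\,t+z_v]\subset[s_-+z_{u_0},\,s_++z_{u_1}].$$
Put $w=z_{u_1}-z_{u_0}$. Since $Q(S_l,w)\geq u_1-u_0$, we have $w\to\infty$. Every subinterval of $[t+z_u,t+z_v]$ of length $w$ has the form $[s+z_{u_0},s+z_{u_1}]$ with $s\in I$. By (\ref{quant}), $f$ increases over it by at least $b_*/3$. The total increase of $f$ over $[t+z_u,t+z_v]$ is $b_*(y_v-y_u+o(1))$. Hence
\begin{equation}\label{compare}
\limsup\,(z_v-z_u)/w\leq3(y_v-y_u)+1 .
\end{equation}

It follows that the variables $(-S_l-z_{u_0})/w$ are tight. A subsequential limit $Y'$ satisfies $\prob(Y'\leq0)\geq u_0$ and $\prob(Y'\geq1)\geq1-u_1$, so it is nondegenerate. It is a limit of centered sums of the independent, uniformly small, nonpositive variables $-X_j/w$. Hence it is infinitely divisible, with L\'evy measure carried by $(-\infty,0)$ \cite[Chapter XVII]{Feller}. Such a law has a nondegenerate convolution factor which is either normal or compound Poisson with negative jumps. Thus $Y'$ is unbounded below, and by (\ref{compare}) with $v=u_0$ so is $Y$.

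\medskip\noindent
{\it Step 3. The walk satisfies {\rm(\ref{attr})}.}
Under either hypothesis we now know that $y_u\to-\infty$ as $u\to0$. Since $0<q_u(t)=a(t)+b(t)(y_u+o(1))$, this implies $b(t)=o(a(t))$. Therefore
$$\beta_l:=\sup\{b(t):a(t)\leq2l\}=o(l).$$
Let $l\to\infty$ through all integers and put $r=\lceil\sqrt{l\beta_l}\,\rceil$, so that $\beta_l=o(r)$ and $r=o(l)$. For $i=1,2$ let $t_i$ be the least integer with $a(t_i)\geq l+ir/3$. By (\ref{unit}), $a(t_i)=l+ir/3+o(r)$. Hence (\ref{window}) and (\ref{quant}) hold uniformly on $[t_1,t_2]$.

For $u<v$ in $\cal U$ we use the identity
$$\int_{t_1}^{t_2}\{f(t+z_v)-f(t+z_u)\}\,dt=\int_{z_u}^{z_v}\{f(t_2+z)-f(t_1+z)\}\,dz .$$
By (\ref{quant}) the left side is $(y_v-y_u+o(1))\int_{t_1}^{t_2}b(t)\,dt$. On the right, $f(t_i+z)=a(t_i)+O(\beta_l)$ throughout the range of integration, so the right side is $(z_v-z_u)(1+o(1))\,r/3$. Thus
$$\frac{z_v-z_u}{c_l^*}\to y_v-y_u,\qquad\mbox{where}\quad c_l^*=\frac3r\int_{t_1}^{t_2}b(t)\,dt .$$
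This means that $(-S_l-z_{u_0})/c^*_l\Rightarrow Y$. We also note that
\begin{equation}\label{long}
c_l^*\leq3\beta_l(t_2-t_1)/r=o(t_2-t_1).
\end{equation}

\medskip\noindent
{\it Step 4. The sequence $\rho$ is regular.}
Return to the original $Y,a,b$. By Step 3 there are constants satisfying (\ref{attr}); take any such $c_k,d_k$. By convergence of types, $c_l$ is of the same order as $c_l^*$. In Step 3 we have $\prob(L_l\leq t_1)\to1$ and $\prob(L_{l+r}>t_2)\to1$. By (\ref{Lg}), $g_{l+r}-g_l\geq t_2-t_1-O(c_l)$. Together with (\ref{long}) this proves (\ref{gap}), and hence (\ref{conc}) and (\ref{sand}).

Write $c=c_{m(t)}$, $\psi_t(x)=(m(t+xc)-a(t))/b(t)$ and $Y_t=-R_{m(t)}/c$. With probability tending to one,
$$\psi_t(Y_t-\eps)\leq(\tau(t)-a(t))/b(t)\leq\psi_t(Y_t+\eps).$$
Both the middle term and $Y_t$ converge in law to $Y$. Let $x+\eps<y^*$. If $\psi_t(x)\geq x+2\eps$ along a sequence $t\to\infty$, then $\prob(Y\geq x+2\eps)\geq\prob(Y\geq x+\eps)$, which is false. In the same way $\psi_t(x)\leq x-2\eps$ is excluded. So $\psi_t(x)\to x$ for $x<y^*$, in particular for $x=0$. Thus (\ref{reg}) holds with $\Delta=b$, locally uniformly in $x<y^*$.

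Finally let $x>0$ be arbitrary and put $t'=t+xc$. By (\ref{conc}), $c_{m(t')}\sim c$. What we have proved, applied at $t'$ with negative arguments, gives
$$m(t')-m(t)\sim x\,b(t'),\qquad m(t')-m(t-c)\sim(x+1)\,b(t').$$
Hence $b(t')\sim m(t)-m(t-c)\sim b(t)$, and (\ref{reg}) holds at $x$.
\end{proof}

\section{The moments}

From now on $0<\sigma^2<\infty$, and regularity refers to $c_k=\sqrt k$, $d_k=\mu k$. By Proposition \ref{main}, $K_n$ has a nondegenerate limit law if and only if $\rho$ is regular, and then
$$K_n^*:=\frac{K_n-m(\log n)}{\Delta(\log n)}\ \Rightarrow\ {\cal N}(0,\sigma^2).$$
By convergence of types, (\ref{standard}) holds if and only if $\rho$ is regular and $(K_n^*)^2$ is uniformly integrable. In that case
\begin{equation}\label{meanvar}
\ex K_n=m(\log n)+o(\Delta(\log n)),\qquad \Var K_n\sim\sigma^2\Delta(\log n)^2 .
\end{equation}
We abbreviate $m=m(t)$ and $\Delta=\Delta(t)$ when no argument is shown. The letter $C$ denotes constants whose value may change.

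\begin{proposition}\label{moments}
Let $0<\sigma^2<\infty$ and let $\rho$ be regular.
\begin{itemize}
\item[\rm(i)] For $p>0$, the sequence $|K_n^*|^p$ is uniformly integrable provided that
\begin{equation}\label{tail}
\prob(X_1>x)=O\big((x^{-1}\log x)^{2p+2}\big),\qquad x\to\infty .
\end{equation}
\item[\rm(ii)] Without {\rm(\ref{tail})}, the sequence $(K_n^*)^2$ is uniformly integrable provided that, for all large $t$,
\begin{equation}\label{linear}
m-m(t-x\sqrt m)\leq C(1+x)\Delta\qquad\mbox{for all }x\geq0 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Let $t=\log n$ be large. We begin with a bound of Potter's type (cf.\ \cite{BGT}): for each $\eps>0$ and all large $t$,
\begin{equation}\label{potter}
\min\{|m(t\pm x\sqrt m)-m|,\ m\}\leq C_\eps\Delta e^{\eps x}\qquad(x\geq0).
\end{equation}
For $i\in{\mathbb Z}$ let $s_i=t+i\sqrt m$ and $D_i=m(s_{i+1})-m(s_i)$. If $m/2\leq m(s_i)\leq2m$, then by (\ref{reg}) at $s_i$ both $D_{i-1}$ and $D_i$ equal $(1+o(1))\sqrt{m/m(s_i)}\,\Delta(s_i)$, uniformly in $i$. So their ratio lies between $e^{-\eps}$ and $e^\eps$. Also $D_{-1},D_0\leq2\Delta$. Summation gives $|m(s_i)-m|\leq C_\eps\Delta e^{\eps|i|}$, in either direction up to and including the first $i$ with $m(s_i)\notin[m/2,2m]$. From there on the right side is at least $m/2$. Enlarging $C_\eps$ gives (\ref{potter}).

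\medskip\noindent
{\it The upper tail.} We show that all moments of $(K_n^*)_+$ are bounded. Since $X_1\geq0$,
\begin{equation}\label{subg}
\ex e^{-\lambda(X_1-\mu)}\leq\exp(\lambda^2\,\ex X_1^2/2)\qquad(\lambda\geq0).
\end{equation}
The event $K_n>k$ implies $N_j\leq n$ for all $j\leq k$. By (\ref{Nk}),
\begin{equation}\label{Nn}
\prob(N_j\leq n\mid H)\leq2\exp\{\lambda(t-h_j-R_j)\}\qquad(0\leq\lambda\leq1/2).
\end{equation}
If $k=m(t+x\sqrt m)\leq2m$, these two bounds with $\lambda=m^{-1/2}$ give $\prob(K_n>k)\leq Ce^{-x}$. Let $U=\min\{(K_n-m)_+,m\}$. By (\ref{potter}), $\prob(U>C_\eps\Delta e^{\eps x})\leq Ce^{-x}$ for all $x\geq0$; when $m(t+x\sqrt m)>2m$ the event is empty. So all moments of $U/\Delta$ are bounded. As $(K_n-m)_+\leq U\max(1,K_n/m)$, it remains to bound the moments of $K_n/m$.

Fix $B>0$. For $i\geq1$ choose $k_i\leq2^im$ with $h_{k_i}=g_{2^im}$. By (\ref{gap}) and $g_m>t$, for large $n$ and all $i$ we have $k_i>2^{i-1}m$ and $h_{k_i}\geq t+B\sqrt{k_i}$. Use conditional independence and (\ref{Nn}) with $\lambda=k_i^{-1/2}$:
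$$\prob(K_n>2^jm)\leq2^je^{-Bj}\,\ex\exp\Big(-\sum_{i\leq j}R_{k_i}/\sqrt{k_i}\Big).$$
Up to a constant term of size at most $\mu j$, the last sum is a linear combination of the variables $X_s-\mu$ with nonnegative coefficients. The sum of the squared coefficients is at most
$$\sum_{i,i'\leq j}\frac{\min(k_i,k_{i'})}{\sqrt{k_ik_{i'}}}\leq Cj .$$
By (\ref{subg}), $\prob(K_n>2^jm)\leq e^{(C-B)j}$ for all $j\geq1$, with $C$ independent of $B$. Since $B$ is arbitrary, all moments of $K_n/m$ are bounded.

\medskip\noindent
{\it The lower tail.} Let $M=\max_{0\leq j\leq m}(S_j-\mu j)$, let $E$ be an independent standard exponential variable, and put $\zeta=(M+\log m+E)/\sqrt m$. For $1\leq k<m$ we have $\ex[T_k\mid H]\leq me^{g_k+M}$. Hence
$$\prob(K_n\leq k)\leq\ex\min\{1,me^{g_k+M-t}\}=\prob\big(m(t-\zeta\sqrt m)\leq k\big).$$
Thus $(K_n^*)_-$ is stochastically smaller than $Z:=(m-m(t-\zeta\sqrt m))/\Delta$.

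Under (\ref{linear}) we have $Z\leq C(1+\zeta)$. The variables $M^2/m$ are uniformly integrable: split $X_j-\mu$ into a bounded centered part and a centered part of small variance, and apply Doob's inequality in $L^4$ and $L^2$ respectively. This proves (ii).

Now assume (\ref{tail}). Let $X'_j=X_j1(X_j\leq\sqrt m)$. Define $M'$ and $\zeta'$ like $M$ and $\zeta$, with $X_j'$ in place of $X_j$ and the same $\mu$. Then $\zeta\leq\zeta'+\zeta''$, where $\zeta''=m^{-1/2}\sum_{j\leq m}(X_j-X'_j)$. The inequality $e^y\leq1+y+y^2$ on $[0,1]$ gives $\ex e^{(X'_1-\mu)/\sqrt m}\leq e^{\ex X_1^2/m}$. By the maximal inequality for positive supermartingales, $\prob(M'>x\sqrt m)\leq Ce^{-x}$. Hence $\ex e^{\zeta'/2}\leq C$. Furthermore,
\begin{align*}
\prob(\zeta''>0)&\leq m\,\prob(X_1>\sqrt m)\leq m^{-p+o(1)},\\
\prob(\zeta''>\log m)&\leq m\,\prob(X_1>\sqrt m\log m)+\{m\,\prob(X_1>\sqrt m)\}^2=O(m^{-p}).
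\end{align*}
Take $\eps=\min\{1/4,1/(4p)\}$ in (\ref{potter}). Then
$$Z^p\leq Ce^{p\eps\zeta'}+Cm^{p\eps}e^{p\eps\zeta'}1(\zeta''>0)+(m/\Delta)^p\,1(\zeta''>\log m).$$
The first term is bounded in $L^2$. By the Cauchy--Schwarz inequality the second has mean at most $m^{-p/4+o(1)}$. The third has mean $O(\Delta^{-p})$, which tends to zero by (\ref{Delta}). This proves (i).
\end{proof}

Condition (\ref{tail}) cannot be weakened, even within the class (\ref{subexp}). The obstruction is a single large step, which can move $K_n$ over a stretch where the numbers $h_k$ lie very close together.

\begin{proposition}\label{sharp}
Let $0<\sigma^2<\infty$ and $p>0$, and suppose that {\rm(\ref{tail})} fails. Then there is a regular $\rho$ which satisfies {\rm(\ref{subexp})} and for which $\ex|K_n^*|^p$ is unbounded.
\end{proposition}

\begin{proof}
Choose $x_i\to\infty$ with $\Omega_i:=(x_i/\log x_i)^{2p+2}\,\prob(X_1>x_i)\to\infty$. Put
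$$A_i=\min\{\log x_i,\ \Omega_i^{1/(4p+3)}\},\qquad w_i=x_i/2,$$
and define $t_i$ by $A_i\sqrt{t_i}\log t_i=w_i$. Then $\log t_i\sim2\log x_i$ and $x_i/\log x_i\sim4A_i\sqrt{t_i}$. Passing to a subsequence, we may assume that all $t_i$ and $A_i$ are large and that $t_{i+1}\geq10t_i$.

Define a positive function $\nu$ on $[0,\infty)$ as follows. On an interval $J_i$ around $t_i$, let $\log\nu$ consist of three linear pieces with slopes $\pm1/(A_i\sqrt{t_i})$. On these pieces $\nu$ rises from $1/\mu$ to $\sqrt{t_i}/A_i^2$, falls to the value $\nu(t_i)=A_i/\sqrt{t_i}$, and rises back to $1/\mu$. The length of $J_i$ is $O(w_i)$, and $\int_{J_i}\nu=O(t_i/A_i)$. The falling piece has length at most $w_i$, and the integral of $\nu$ over it is asymptotic to $t_i/A_i$. On $[t_i/4,t_i/2]$ put $\nu=1/\mu-(4/t_i)\int_{J_i}\nu$. Elsewhere put $\nu=1/\mu$.

For $\varphi(t)=\int_0^t\nu$ this construction gives
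$$\varphi(t)\leq t/\mu,\qquad\varphi(t)\sim t/\mu,\qquad\nu(t)\sqrt t\to\infty,\qquad\nu(t+x\sqrt t)/\nu(t)\to1,$$
the last relation locally uniformly in $x$. Let $\rho_k=\lceil\exp(\varphi^{-1}(k)-\mu k)\rceil$. Then (\ref{subexp}) holds and $0\leq h_k-\varphi^{-1}(k)\leq\log2$. Hence $\varphi(t-1)\leq m(t)\leq\varphi(t)+1$, and $\rho$ is regular with $\Delta(t)=\nu(t)\sqrt{t/\mu}$.

Take $n=\lfloor e^{t_i}\rfloor$ and $k=m(t_i-w_i)\sim t_i/\mu$. For large $i$,
$$\Delta(\log n)\leq CA_i,\qquad m(\log n)-k\geq t_i/(2A_i).$$
If $R_k>w_i+3$, then $L_k>t_i+3$, and (\ref{TL}) gives $\prob(K_n\leq k\mid H)\geq1-2e^{-3/2}>1/2$. The event $R_k>w_i+3$ occurs when exactly one of $X_1,\ldots,X_{k-1}$ exceeds $x_i$ and the sum of the others exceeds $\mu k-w_i+3$. Since $w_i/\sqrt k\to\infty$, Chebyshev's inequality shows that this has probability $(1+o(1))\,k\,\prob(X_1>x_i)$. Therefore
$$C\,\ex|K_n^*|^p\geq(t_i/A_i^2)^p\,t_i\,\Omega_i\,(A_i\sqrt{t_i})^{-2p-2}=\Omega_iA_i^{-4p-2}\geq A_i\to\infty .\qedhere$$
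\end{proof}

For $p=2$ the two propositions give the following conclusion. If $\prob(X_1>x)=O(x^{-6}\log^6x)$, as is the case for all beta distributed $W_1$, then (\ref{standard}) holds if and only if $\rho$ is regular. For every other law with finite variance there is a regular $\rho$ satisfying (\ref{subexp}) for which (\ref{standard}) fails, although $K_n$ is asymptotically normal.

\section{Examples: smooth and lacunary constraints}\label{examples}

We keep the assumption $0<\sigma^2<\infty$. A regular $\rho$ must satisfy
\begin{equation}\label{nojump}
g_k-g_{k-1}=o(\sqrt k).
\end{equation}
Indeed, if $g_k>g_{k-1}$ then $m(g_{k-1})=k$. For fixed $x>0$ and large $k$, (\ref{reg}) gives $m(g_{k-1}+x\sqrt k)>k$, that is, $g_k\leq g_{k-1}+x\sqrt k$. Summing (\ref{nojump}), we see that $\log\rho_k=o(k^{3/2})$ is necessary for a nondegenerate limit law. The exponent $3/2$ is the exact threshold for smooth constraints.

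\begin{proposition}\label{power}
Let $0<\sigma^2<\infty$ and $\log\rho_k=\gamma k^\beta+o(\sqrt k)$, where $\gamma\geq0$ and $\beta>0$. Define $\kappa_n$ by $\mu\kappa_n+\gamma\kappa_n^\beta=\log n$. If $\gamma=0$ or $\beta<3/2$, then {\rm(\ref{standard})} holds, with
$$\Var K_n\sim\frac{\sigma^2\kappa_n}{(\mu+\gamma\beta\kappa_n^{\beta-1})^2}\,,\qquad\ex K_n=\kappa_n+o\big(\sqrt{\Var K_n}\big).$$
If $\gamma>0$ and $\beta\geq3/2$, then $K_n$ has no nondegenerate limit law under any centering and scaling.
\end{proposition}

\begin{proof}
The last claim follows from (\ref{nojump}). For the first, let $\varphi$ be the inverse of $F(x)=\mu x+\gamma x^\beta$. Both $\varphi$ and $\varphi'$ are regularly varying, and $t\varphi'(t)$ is of the same order as $\varphi(t)$. From $h_{m-1}\leq t<h_m$ and $F'(m)=o(\sqrt m)$ we get $m=\varphi(t+o(\sqrt m))$. Since $m=O(t)$, the mean value theorem gives (\ref{reg}) with $\Delta(t)=\varphi'(t)\sqrt{\varphi(t)}$, as well as $m=\varphi(t)+o(\Delta)$. It also gives (\ref{linear}) for $x\sqrt m\leq t/2$. For $x\sqrt m>t/2$ we have $m\leq Ct\varphi'(t)\leq Cx\Delta$, so (\ref{linear}) holds there too. Now apply Proposition \ref{moments}(ii) and (\ref{meanvar}).
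\end{proof}

For instance, if $\rho_k=2^k$ then $K_n$ is asymptotically normal, with mean asymptotic to $(\mu+\log2)^{-1}\log n$ and variance asymptotic to $\sigma^2(\mu+\log2)^{-3}\log n$. The case $\gamma=0$ shows that the central limit theorem of \cite{Gn}, with variance $\sigma^2\mu^{-3}\log n$, is valid once $o(k)$ in (\ref{subexp}) is replaced by $o(\sqrt k)$.

This bound cannot be relaxed to $\eps\sqrt k$ for any $\eps>0$. Let $\rho_k=\lfloor e^{\eps\sqrt k/2}\rfloor$ when $k$ is a power of $2$, and $\rho_k=1$ otherwise. Along the powers of $2$ we have $g_k-g_{k-1}\sim\eps\sqrt k/2$. So (\ref{nojump}) fails, and $K_n$ has no nondegenerate limit law.

With somewhat larger constraints the failure can be seen directly. Let $\rho_k=\lceil\exp(k^{2/3})\rceil$ when $k$ is a power of $2$, and $\rho_k=1$ otherwise, so that (\ref{subexp}) holds. For $k=2^i$, (\ref{TL}) and (\ref{Lg}) give
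$$\log T_{k-1}=\mu k+O_P(\sqrt k),\qquad\log T_k=\mu k+k^{2/3}+O_P(\sqrt k).$$
Hence $\prob(K_n=k)\to1$ along $n=\lfloor\exp(\mu k+k^{2/3}/2)\rfloor$, which rules out (\ref{standard}).

\end{document}
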